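# A spectral-gap threshold for exact regularization of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a semidefinite program over $n\times n$ matrices of unit trace, with a Gaussian (GOE) cost and $m$ homogeneous traceless constraints. Two classes of constraints are treated: every fixed isotropic system with $m\le n^{4/7-c}$, and uniformly random systems with $m\le n^{2-c}$. In both, the constraints act asymptotically as a quadratic regularizer of weight $m/n$. As a consequence, three events coincide with probability tending to one: quadratic regularization is exact for some positive weight, the solution has rank one, and the top spectral gap of the cost exceeds $m/n$. To leading order, the exact regularization threshold is the positive part of the gap minus $m/n$. Exactness therefore disappears at $m\asymp n^{1/3}$, with a limit law given by the Airy point process. For $m\gg n^{1/3}$, the rank is asymptotic to $0.93\ldots m^{3/5}n^{-1/5}$, and the relative error caused by a regularizer of weight proportional to $m/n$ has a closed-form limit.

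## 1. Introduction

A penalty is *exact* if adding it leaves the solution of an optimization problem unchanged. Mangasarian and Meyer [14] established this phenomenon for linear programs, and Friedlander and Tseng [9] characterized it for convex programs. Friedlander, Kubal, Plan and Scott [8] asked how small the penalty must be when the feasible set is fixed and the cost is Gaussian. Their bounds come from the normal cones at the vertices of a polytope.

Two questions left open in [8] are the extension to semidefinite constraints and the size of the error once exactness is lost. The boundary of a spectrahedron is curved, so even the positivity of the threshold is in doubt. This paper answers both questions asymptotically, for the quadratic penalty and two broad classes of constraints.

Let $W$ be a GOE matrix, with off-diagonal variance $1/n$ and eigenvalues $\lambda_1>\dots>\lambda_n$. Let $\mathcal L$ be a space of traceless symmetric matrices, of dimension $m\ge1$, with Frobenius-orthonormal basis $A_1,\dots,A_m$. For $\varepsilon\ge0$ consider

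$$
\text{maximize}\quad f_\varepsilon(X)=\langle W,X\rangle-\tfrac\varepsilon2\|X\|_F^2
\quad\text{over}\quad
Q=\{X\succeq0:\ \operatorname{tr}X=1,\ X\perp\mathcal L\}.
\tag{SDP$_\varepsilon$}
$$

Write $X_\varepsilon$ for the solution and $\mathrm{val}_\varepsilon$ for the optimal value. The solution $X_0$ is almost surely unique, because the support function of $Q$ is differentiable almost everywhere. Since $f_\varepsilon$ is affine in $\varepsilon$, the exact weights form an interval, whose endpoint is the threshold

$$
\bar\varepsilon=\sup\{\varepsilon\ge0: X_\varepsilon=X_0\}.
$$

### 1.1 Spectrahedral geometry and constraint classes

Every compact affine section of the semidefinite cone that contains a positive definite matrix takes the form $Q$ after the congruence that sends its analytic center to $I/n$. The cost $W$ is isotropic in these coordinates.

Fix $c_0>0$ and $C_0\ge1$, and put $\kappa=m/n$. Throughout, $n\to\infty$ and one of the following holds.

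- **(I) Fixed isotropic constraints.** The space $\mathcal L$ is deterministic, $\sum_iA_i^2\preceq C_0\kappa I$, and $m\le n^{4/7-c_0}$.
- **(II) Random constraints.** The space $\mathcal L$ is uniformly distributed and independent of $W$, and $m\le n^{2-c_0}$.

The matrix $\sum_iA_i^2$ does not depend on the basis, and its average eigenvalue is $\kappa$. Isotropy holds whenever $\|A_i\|^2\le C_0/n$ for all $i$. It also holds for the constraints that give equal traces to $m+1$ diagonal blocks of equal size. Some such condition is needed: the three constraints $X_{11}=X_{22}=1/n$, $X_{12}=0$ already exclude rank one.

### 1.2 Optimality and the spectral gap

Let $\chi_1>\chi_2>\cdots$ be the GOE Airy point process, which is the limit of $n^{2/3}(\lambda_j-2)$.

**Theorem 1.1 (Exact regularization threshold).** *Assume (I) or (II). With probability tending to one, the statements*

$$
\bar\varepsilon>0,\qquad \operatorname{rank}X_0=1,\qquad \lambda_1-\lambda_2>m/n
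$$

*are all true or all false. Moreover,*

$$
\bar\varepsilon=(\lambda_1-\lambda_2-m/n)_++o_{\mathbb P}(n^{-2/3}).
$$

*In particular, if $m/n^{1/3}\to\alpha\in[0,\infty]$, then for every $t\ge0$,*

$$
\mathbb P(\bar\varepsilon>tn^{-2/3})\to\mathbb P(\chi_1-\chi_2>\alpha+t).
$$

Each constraint thus uses up $1/n$ of the admissible regularization, whatever its form.

The problem $(\mathrm{SDP}_0)$ is the Shor relaxation of the nonconvex program

$$
\max\{x^TWx:\ \|x\|=1,\ x^TA_ix=0\text{ for all }i\}.
$$

The relaxation is tight exactly when $X_0$ has rank one. Theorem 1.1 therefore also locates the transition for tightness and gives its limit law.

### 1.3 Summary of contributions

All results assume (I) or (II).

1. *The threshold.* Theorem 1.1 determines $\bar\varepsilon$ to leading order. For $m\gg n^{1/3}$, no positive weight is exact, with probability tending to one.
2. *An equivalence principle.* Theorem 2.1 reduces $(\mathrm{SDP}_\varepsilon)$, for $\varepsilon=O(\kappa+n^{-2/3})$, to a thresholding of the eigenvalues of $W$.
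3. *The rank.* Corollaries 2.2 and 2.3 give its limit law at $m\asymp n^{1/3}$ and its asymptotic value beyond that scale.
4. *The error after failure.* Corollary 2.3 gives the limiting relative distance from $X_\varepsilon$ to $X_0$ when $m\gg n^{1/3}$ and $\varepsilon$ is proportional to $\kappa$.

Section 3 states the supporting estimates. Section 4 contains the proofs, and Appendix A lists the standard tools.

### 1.4 Recent work

For linear programs, Friedlander [7] sharpens [8] on 0/1 polytopes and obtains an exponential limit law for the assignment problem. That argument is also polyhedral.

The bound of Barvinok [3] and Pataki [17] gives a solution of rank $O(\sqrt m)$. Amelunxen and Bürgisser [1] express the rank distribution of a fully Gaussian semidefinite program through Mehta-type integrals and leave their asymptotics open. Their model has Gaussian right-hand sides, so it differs from (II). Burer and Ye [5] prove that random quadratic programs, in another model, have tight relaxations when $m$ is at most a small power of $n$. That is a sufficient condition, without a matching transition.

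The closest work on the rank concerns the Max-Cut relaxation. Hastings [11] predicted rank of order $n^{2/5}$ for Gaussian costs. Aspelmeier and Moore [2] explained the exponent by balancing a loss of order $1/\text{rank}$ against the curvature of the spectral edge, and the same balance underlies Corollary 2.3. Bhardwaj and Narayanan [4] prove lower bounds on the rank. The preprint [21] treats the scale $n^{2/5}$ rigorously, using a resolvent correction, as Section 3 also does. The Max-Cut constraints lie outside (I) and (II), and nothing is claimed for them here.

To our knowledge, the transition at $n^{1/3}$, the law of $\bar\varepsilon$, the dependence of the rank on $m$, and the universality of these laws over fixed constraints are new.

## 2. Constraints as a quadratic regularizer

Put $\theta=\kappa+\varepsilon$. Drop the constraint $X\perp\mathcal L$ and raise the weight from $\varepsilon$ to $\theta$. The resulting problem has the solution and value

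$$
\rho=\frac{(W-\lambda)_+}{\theta},\qquad v=\lambda+\frac\theta2\|\rho\|_F^2,
\qquad\text{where } \operatorname{tr}(W-\lambda)_+=\theta .
$$

The natural scales for energy and rank are

$$
\ell=\max\{n^{-2/3},(m/n^2)^{2/5}\},\qquad r=n\ell^{3/2}\ge1 .
$$

We always have $\kappa\le\ell r$. We have $\kappa\asymp\ell r$ under the condition

$$
\liminf m/n^{1/3}>0. \tag{M}
$$

Let $\mathcal N(x)=\#\{j:\lambda_j>x\}$.

**Theorem 2.1 (Equivalence).** *Assume (I) or (II), and let $\varepsilon=O(\ell r)$ be deterministic and nonnegative. There is $b>0$, depending only on $c_0$, such that with $\delta=n^{-b}$ and probability tending to one,*

$$
|\mathrm{val}_\varepsilon-v|\le\delta\ell,\qquad
\operatorname{rank}X_\varepsilon\le\mathcal N(\lambda-\delta\ell)+\delta r .
$$

*If (M) holds, then also*

$$
\|X_\varepsilon-\rho\|_F\le\delta\|\rho\|_F,\qquad
\operatorname{rank}X_\varepsilon\ge\mathcal N(\lambda+\delta\ell)-\delta r .
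$$

**Corollary 2.2 (The critical window).** *Assume (I) or (II), with $m/n^{1/3}\to\alpha\in(0,\infty)$. For every $j\ge1$,*

$$
\mathbb P(\operatorname{rank}X_0\le j)\to\mathbb P\Big(\sum_{i\le j}(\chi_i-\chi_{j+1})>\alpha\Big).
$$

**Corollary 2.3 (Beyond the transition).** *Assume (I) or (II), with $m/n^{1/3}\to\infty$. In probability,*

$$
\operatorname{rank}X_0\sim\frac52\Big(\frac4{15\pi}\Big)^{2/5}\frac{m^{3/5}}{n^{1/5}},
\qquad
2-\mathrm{val}_0\sim\frac57\Big(\frac{15\pi m}{4n^2}\Big)^{2/5}.
$$

*For fixed $t\ge0$ and $\varepsilon=tm/n$, in probability,*

$$
\frac{\|X_\varepsilon-X_0\|_F^2}{\|X_0\|_F^2}\to1-\frac{5}{2(1+t)^{3/5}}+\frac{3}{2(1+t)} .
$$

In this range the typical rank falls below the Barvinok–Pataki bound by a factor of order $(n^2/m)^{1/10}$.

## 3. Bounds via an approximate certificate

The statements in this section are made under the hypotheses of Theorem 2.1.

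### 3.1 Notation

The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $\bar F=\operatorname{tr}F/n$. We write $x\prec y$, or $x=O_\prec(y)$, if for every fixed $\xi>0$ the bound $|x|\le n^\xi y$ holds with probability tending to one. A bound stated for a family of matrices holds simultaneously for the whole family.

For symmetric $N$ and $Y$ define

$$
s(N)=\frac{\|N\|_F}{\sqrt n},\qquad
\|N\|_\kappa=\min_{N=N_1+N_2}\Big(\|N_1\|+\frac{\|N_2\|_F}{\sqrt\kappa}\Big),\qquad
\|Y\|_{\mathcal L}=\max_{N\in\mathcal L,\ \|N\|_\kappa\le1}\langle N,Y\rangle .
$$

Then $s(N)\le\|N\|_\kappa\le\|N\|$, and the last two agree when $\kappa\le1$. For every matrix $M$,

$$
|\langle N,M\rangle|\le\|N\|_\kappa\,(\|M\|_1+\sqrt\kappa\|M\|_F). \tag{3.1}
$$

Put $\nu=C_0m$ in case (I) and $\nu=\log^2n$ in case (II). Then

$$
\|N\|_\kappa\le\sqrt\nu\,s(N)\qquad(N\in\mathcal L). \tag{3.2}
$$

In case (I) this follows from $(x^TNx)^2\le\|N\|_F^2\sum_i\|A_ix\|^2$ for unit $x$. In case (II) it holds with probability tending to one, as shown in the proof of Lemma 3.1.

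The bounds on $m$ allow us to fix $a=a(c_0)>0$ such that $\eta=n^{-a}$ satisfies $\nu\ell\le\eta^{100}$ for large $n$. Set

$$
\delta=\eta^{1/4},\qquad\tau=\eta^4,\qquad L=\eta^{-10}\ell,\qquad k=\lceil nL^{3/2}\rceil\asymp\eta^{-15}r .
$$

Let $u_i$ be the eigenvectors of $W$. Let $P$ project onto the first $k$ of them, and let $\Pi=I-P$. Define

$$
H=\lambda-W,\qquad D=|H|+\ell,\qquad K=\Pi(H+\tau)^{-1},\qquad
J=\sum_i\sqrt{\max(i,k)/n}\;u_iu_i^T .
$$

Let $P_j$ project onto the first $p_j=\min(2^jk,n)$ eigenvectors, and put $P_{-1}=0$. There are $O(\log n)$ such projectors.

Eigenvalue rigidity (T5) gives $\operatorname{tr}(W-2+n^\xi\ell)_+\gg\ell r$ for small $\xi>0$, and hence $2-\lambda\prec\ell$. It follows that $\lambda-\lambda_i\asymp(i/n)^{2/3}$ for $i>k$, that $\rho=P\rho P$, and that

$$
\|H_-\|\prec\ell,\qquad \operatorname{rank}\rho\prec r,\qquad \frac1r\prec\|\rho\|_F^2\le\|\rho\|\prec\frac1r,\qquad J^2\preceq C(H_++\eta^2\ell). \tag{3.3}
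$$

The Stieltjes transform of the semicircle law at $2+\tau$ is $1+O(\sqrt\tau)$. Summing over the eigenvalues therefore gives

$$
\overline{D^{-1}}\le C,\qquad \overline{\Pi D^{-2}}\le CL^{-1/2},\qquad \overline{\tau^2K^2D^{-1}}\le C\eta^2,\qquad \bar K,\ \overline{KHK}=1+O(\eta^2). \tag{3.4}
$$

### 3.2 The constraints in the eigenbasis of the cost

**Lemma 3.1 (Restricted norms).**

*(a) Let $R$ be $D^{-1}$ or one of the $P_j$. For every $N\in\mathcal L$ there are symmetric $M_1,M_2$ with $R^{1/2}NR^{1/2}=M_1+M_2$ and*

$$
\|M_1\|\prec s(N)(\|R\|\bar R)^{1/2}+\|N\|_\kappa\bar R,\qquad \|M_2\|_F\prec\sqrt\kappa\,\|R\|\,s(N).
$$

*(b) For all symmetric $Y$, $\ \|Y\|_{\mathcal L}\prec\sqrt\kappa\|Y\|_F+\|JY\|_1$.*

*(c) Under (M), for all symmetric $Y$, $\ \sqrt\kappa\|Y\|_F\prec\|Y\|_{\mathcal L}+\|JY\|_1$.*

Part (c) is an escape-through-the-mesh estimate in the sense of Gordon [10]. In case (I) its only source of randomness is the eigenbasis of $W$.

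**Lemma 3.2 (Products).** *Let $\omega$ be $\rho$ or $\rho^2/\|\rho\|_F^2$, and let $F$ be $K$ or $KHK$. For all $N,N'\in\mathcal L$ and all matrices $V$,*

$$
\|N\omega^{1/2}\|_F=s(N)+O_\prec(\sqrt\ell\,\|N\|_\kappa), \tag{3.5}
$$

$$
\|NV\|_F\prec s(N)\|V\|_F+\|N\|_\kappa(\|JV\|_F+\sqrt\kappa\|V\|), \tag{3.6}
$$

$$
\big\|PNFN'P-n^{-1}\bar F\langle N,N'\rangle P\big\|_F\prec\tau^{-1}\sqrt{\ell r}\,\|N\|_\kappa\|N'\|. \tag{3.7}
$$

### 3.3 Construction of the certificate

The approximate Lagrange multiplier is

$$
\Delta=\tfrac n2\operatorname{proj}_{\mathcal L}\rho,\qquad\sigma=s(\Delta).
$$

**Lemma 3.3 (The multiplier).** *We have*

$$
\|\Delta\|\prec\sqrt\ell,\qquad\|P\Delta P-\kappa\rho\|_F\prec\eta\ell\sqrt r,\qquad \sigma^2=\tfrac\kappa2\|\rho\|_F^2+O_\prec(\eta\ell).
$$

On the leading eigenvectors, $\Delta$ thus imitates the gradient of a quadratic penalty of weight $\kappa$. Its coupling to the other eigenvectors is removed by a change of variables of Schrieffer–Wolff type [19]. Put

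$$
T=H+\sigma^2+\Delta,\qquad B=K\Delta P,\qquad \Gamma=I-B,\qquad U=\Gamma\rho^{1/2}.
$$

Since $PB=0$, we have $\Gamma^{-1}=I+B$ and $P\Gamma=P$.

**Proposition 3.4 (Approximate optimality conditions).** *We have $\|B\|\prec\sqrt\ell/\tau$ and $\|D^{1/2}B\|\prec\sqrt\ell$. There are symmetric $E_1,E_2$ with*

$$
\Gamma^TT\Gamma=H+\kappa\rho+D^{1/2}E_1D^{1/2}+E_2,\qquad\|E_1\|\prec\eta,\qquad\|E_2\|_F\prec\eta\ell\sqrt r. \tag{3.8}
$$

*Furthermore, for all $N\in\mathcal L$,*

$$
\|TU\|_F\prec\eta\sqrt\ell,\qquad\langle T,UU^T\rangle=-\varepsilon\|\rho\|_F^2+O_\prec(\eta\ell),\qquad\langle N,UU^T\rangle\prec\eta\sqrt\ell\,s(N). \tag{3.9}
$$

### 3.4 Two-sided bounds

The point $I/n$ is strictly feasible. Hence there are $\mu\in\mathbb R$ and $\Delta^\star\in\mathcal L$ such that $T^\star=\mu+\Delta^\star-W$ satisfies

$$
T^\star+\varepsilon X_\varepsilon\succeq0,\qquad(T^\star+\varepsilon X_\varepsilon)X_\varepsilon=0,\qquad \mathrm{val}_\varepsilon=\mu+\tfrac\varepsilon2\|X_\varepsilon\|_F^2. \tag{3.10}
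$$

**Proposition 3.5 (Primal and dual growth).**

*(a) For $X\in Q$ put $Z=\Gamma^{-1}X\Gamma^{-T}$, $e=\langle H_+,Z\rangle/\ell$ and $y=\sqrt r\|Z-\rho\|_F$. Then*

$$
f_\varepsilon(X)\le v-\tfrac12\ell e-\tfrac\varepsilon2\|X-\rho\|_F^2+O_\prec(\eta\ell).
$$

*Under (M), also $y\prec\eta+\sqrt e$.*

*(b) With $s=s(\Delta^\star-\Delta)$ and an absolute constant $c>0$,*

$$
\mathrm{val}_\varepsilon\ge v+c\min(s^2,s\sqrt\ell)-O_\prec(\eta\ell).
$$

The next statement excludes even arbitrarily small exact weights.

**Proposition 3.6 (Obstruction to exactness).** *Assume (M), and take $\rho$ at $\theta=\kappa$. With probability tending to one, $\bar\varepsilon>0$ implies*

$$
\min_{\zeta\in\mathbb R}\|\rho^2-\zeta\rho\|_F\le\delta r^{-3/2}.
$$

## 4. Proofs

In the proofs of the three lemmas and of Proposition 3.4, we condition on the eigenvalues. The eigenvector matrix $O$ may then be taken Haar distributed on $SO(n)$.

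We repeatedly use the following *splitting principle*. Suppose that $M(O)$ is $\Lambda$-Lipschitz in the Frobenius norm and that $\mathbb E\|M\|\le w$. Its Frobenius distance to the operator-norm ball of radius $2w$ has median zero. By (T1), except with probability $2e^{-cu}$,

$$
M=M_1+M_2,\qquad\|M_1\|\le2w,\qquad\|M_2\|_F\le\Lambda\sqrt{u/n}.
$$

### Proof of Lemma 3.1

**(a), case (I).** By homogeneity, it suffices to treat the sets

$$
\{N\in\mathcal L:\ s(N)\le1,\ \|N\|\le\gamma\}
$$

for dyadic $\gamma\in[1,2\sqrt\nu]$. By (T2) and (T3), each has an operator-norm net at scale $t_i=2^{-i}\gamma$ with logarithmic cardinality at most $Cm\log n/t_i^2$.

Write $N$ as a telescoping sum along these nets, starting at $0$ and stopping when $t_i\le n^{-2}$. The remainder contributes at most $\|R\|n^{-2}\le\bar R$ in operator norm. An increment $N'$ at level $i$ has $s(N')\le2$ and $\|N'\|\le3t_i$. So $R^{1/2}N'R^{1/2}$, written in the eigenbasis, is $6t_i\|R\|$-Lipschitz. By Lemma A.1(b), its expected norm is at most $C((\|R\|\bar R)^{1/2}+\gamma\bar R)$.

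Apply the splitting principle with $u=C'm\log n/t_i^2$. Since $t_i^2\le4C_0m$, a large $C'$ permits a union bound over all increments and all choices of $i,\gamma,R$. Each level contributes $O(\|R\|\sqrt{\kappa\log n})$ to the Frobenius part, and there are $O(\log n)$ levels.

**(a), case (II).** Condition on $W$. Let $\mathcal L$ be spanned by independent standard Gaussian vectors $G_1,\dots,G_m$ in the space of traceless symmetric matrices. Put $N_z=\sum z_iG_i$. Since $m=o(n^2)$, with probability tending to one we have $s(N_z)\asymp\sqrt n\|z\|$ for all $z$.

For unit $z$, (T2) gives $\mathbb E\|R^{1/2}N_zR^{1/2}\|\le C(n\|R\|\bar R)^{1/2}$. Gaussian concentration gives the same splitting as above, with Frobenius part $C\|R\|\sqrt{m\log n}$, except with probability $n^{-10m}$. A union bound covers a $\frac12$-net of the unit sphere. The sphere lies in twice the convex hull of that net, so (a) follows. The choice $R=I$ gives (3.2).

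**(b).** Part (a) with $R=P_j$ gives

$$
\|Z\|_{\mathcal L}\prec\sqrt{p_j/n}\,\|Z\|_1+\sqrt\kappa\|Z\|_F\qquad\text{whenever }Z=P_jZP_j. \tag{4.1}
$$

Split $Y$ into the orthogonal layers $Y_j=P_jYP_j-P_{j-1}YP_{j-1}$. Since $\|Y_j\|_1\le2\|(P_j-P_{j-1})Y\|_1$,

$$
\sum_j\sqrt{p_j/n}\,\|Y_j\|_1\le C\log n\,\|JY\|_1. \tag{4.2}
$$

Summing (4.1) over the layers proves (b).

**(c), case (II).** By (4.2), the set $\{Y:\|JY\|_1\le1\}$ has Gaussian width $O_\prec(\sqrt n)$. Let $Y^\circ$ be the traceless part of $Y$. Then (T4) gives

$$
\sqrt m\|Y^\circ\|_F\prec n\|\operatorname{proj}_{\mathcal L}Y\|_F+\sqrt n\|JY\|_1 .
$$

By (3.2), $\sqrt n\|\operatorname{proj}_{\mathcal L}Y\|_F\le\sqrt\nu\|Y\|_{\mathcal L}$. The trace part satisfies $\sqrt{\kappa/n}\,|\operatorname{tr}Y|\le\|JY\|_1$, because $\kappa\le k$. This proves (c).

**(c), case (I).** Fix a symmetric $Z$ of rank at most $n/2$, and put $M=OZO^T$. Its traceless part has norm at least $\|Z\|_F/\sqrt2$. Here $\|\cdot\|_\kappa=\|\cdot\|$, so

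$$
\|\operatorname{proj}_{\mathcal L}M\|_F^2\le\|M\|_{\mathcal L}\,\|\operatorname{proj}_{\mathcal L}M\|.
$$

Cauchy–Schwarz, (A.1) and Lemma A.1(c) give $(\mathbb E\|M\|_{\mathcal L}^2)^{1/2}\ge c\sqrt\kappa\|Z\|_F/\log n$. The function $\|M\|_{\mathcal L}$ is $2\|Z\|_F$-Lipschitz. By (T1) and (M),

$$
\|M\|_{\mathcal L}\ge c\sqrt\kappa\|M\|_F/\log n \tag{4.3}
$$

except with probability $2\exp(-cm/\log^2n)$.

Let $q_j=\lfloor m/(p_j\log^5n)\rfloor$. Consider all sums $\sum_jZ_j$ in which $Z_j=P_jZ_jP_j$ is symmetric, has rank at most $q_j$, and has Frobenius norm at most one. Each sum has rank at most $n/2$. In the eigenbasis, the sums form a deterministic set with an $n^{-10}$-net of size $\exp(Cm/\log^3n)$. So (4.3) holds simultaneously for all such sums of norm at least $\frac12$.

Now let $\|Y\|_F=1$. Let $Z_j$ be a best rank-$q_j$ approximation of $Y_j$, and put $Y'=\sum Z_j$. Since $\|Y_j-Z_j\|_F\le\|Y_j\|_1/\sqrt{q_j+1}$, the bounds (4.1) and (4.2) give

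$$
\sqrt\kappa\|Y-Y'\|_F+\|Y-Y'\|_{\mathcal L}\prec\|JY\|_1 .
$$

If $\|Y-Y'\|_F\ge\frac12$, this is already (c). Otherwise, apply (4.3) to $Y'$ and use the triangle inequality. ∎

### Proof of Lemma 3.2

Condition on $\mathcal L$, and normalize $\|N\|_\kappa=\|N'\|=1$. It suffices to consider $n^{-10}$-nets, which have size $e^{O(m\log n)}$. On these nets, $\Lambda$-Lipschitz functions of $O$ deviate by $O_\prec(\Lambda\sqrt\kappa)$. For each net point fix a decomposition $N=N_1+N_2$ with $\|N_1\|\le1$ and $\|N_2\|_F\le\sqrt\kappa$.

For (3.5), the function $\|N_1\omega^{1/2}\|_F$ has second moment $s(N_1)^2$ and Lipschitz constant $\|\omega\|^{1/2}\prec r^{-1/2}$. Its deviation and the contributions of $N_2$ are all $O_\prec(\sqrt{\kappa/r})$, and $\kappa/r\le\ell$.

For (3.6), apply Lemma A.1(b) to the traceless part of $N_1^2$. This gives $\mathbb E\|N_1P_j\|\le C(s(N)+\sqrt{p_j/n})$. By the splitting principle, $NP_j$ is the sum of a matrix whose operator norm has this order and a matrix of Frobenius norm $O_\prec(\sqrt\kappa)$. Multiply by $(P_j-P_{j-1})V$ and sum over $j$.

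For (3.7), replace $F$ by $\tau F$, so that $\|F\|\le1$. Each entry $u_i^TN_1FN'u_j$ is $4$-Lipschitz, so it has variance $O(1/n)$. Its mean is zero for $i\ne j$, by sign symmetry. For $i=j$, use

$$
\mathbb E[F\mid u_i]=(\bar F+O(1/n))I+O(1)u_iu_i^T,\qquad\mathbb E(u_i^TN'u_i)^2\le2/n .
$$

The mean is then $\bar F\langle N_1,N'\rangle/n+O(n^{-1/2})$.

Hence the Frobenius error for $N_1$ has mean $O(k/\sqrt n)$, and it is $4$-Lipschitz in the eigenbasis. The term $N_2$ contributes $O(\sqrt\kappa)$. Both $k/\sqrt n$ and $\sqrt\kappa$ are at most $\sqrt{\ell r}$. ∎

### Proof of Lemma 3.3

Let $n_*=n(n+1)/2-1$ and $\rho^\circ=\rho-I/n$.

In case (I), Lemma A.1(c) gives $\|\Delta\|\prec\sqrt\kappa\|\rho\|_F\prec\sqrt\ell$. By (A.1), the mean of $\Delta$ in the eigenbasis is $\frac{nm}{2n_*}\rho^\circ=\kappa(1+O(1/n))\rho^\circ$.

Write $M_Z=\operatorname{proj}_{\mathcal L}(OZO^T)$. The function $\langle M_Z,M_Y\rangle$ has gradient of norm at most $2\|M_Y\|\|Z\|_F+2\|M_Z\|\|Y\|_F$. By the Poincaré inequality and Lemma A.1(c), each entry $u_i^T\Delta u_j$ therefore has variance $O_\prec(m/(n^2r))$. Summing over $k^2$ entries and using $\sqrt m/n\le\ell^{5/4}$ gives

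$$
\|P\Delta P-\kappa\rho\|_F\prec\frac{k\sqrt m}{n\sqrt r}+\frac{\kappa\sqrt k}n\le\eta\ell\sqrt r .
$$

In case (II), condition on $W$. By rotation invariance,

$$
\operatorname{proj}_{\mathcal L}\rho=\beta\rho^\circ+\sqrt{\beta(1-\beta)}\,\|\rho^\circ\|_F\,\Xi .
$$

Here $\beta=(m+O_\prec(\sqrt m))/n_*$ is a beta variable, and $\Xi$ is a uniform unit traceless matrix orthogonal to $\rho^\circ$. Since $\|\Xi\|\prec n^{-1/2}$ and $\|P\Xi P\|_F\prec k/n$, the same two bounds follow.

The formula for $\sigma^2$ follows from $\sigma^2=\frac12\langle\Delta,\rho\rangle$. ∎

### Proof of Proposition 3.4

The bound on $\|B\|$ is immediate. Condition on $\mathcal L$ and on $u_1,\dots,u_k$. This fixes $\Delta$, while the remaining eigenvectors are Haar distributed in the range of $\Pi$.

Let $F$ be $KDK$ or $\tau^2K^2D^{-1}$. Both satisfy $0\preceq F\preceq C\Pi D^{-1}$. Apply Lemma A.1(b) in the range of $\Pi$ to the traceless part of $F$, with $M=\Pi\Delta P$. This yields

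$$
\|P\Delta F\Delta P\|\prec\ell\bar F+\frac\ell n\Big(\sqrt{nkL^{-1/2}}+\frac kL\Big)\prec\ell(\bar F+\sqrt L).
$$

By (3.4), $\|D^{1/2}B\|\prec\sqrt\ell$ and $\|\tau D^{-1/2}B\|\prec\eta\sqrt\ell$. We now verify (3.8) block by block.

**Step 1: The lower block.** This block is $\Pi H+\Pi(\sigma^2+\Delta)\Pi$. Apply Lemma A.1(b) to the traceless part of $\Pi\Delta\Pi$, with $M$ the diagonal form of $\Pi D^{-1/2}$. Since $|\operatorname{tr}\Pi\Delta|\le k\|\Delta\|$, we obtain

$$
\|D^{-1/2}\Pi(\sigma^2+\Delta)\Pi D^{-1/2}\|\prec\sqrt{\ell/L}+\sqrt\ell+\ell/L\prec\eta .
$$

**Step 2: The off-diagonal block.** Since $\Pi-HK=\tau K$, this block is $\tau B-\Pi(\sigma^2+\Delta)B$. After multiplication by $D^{-1/2}$ on both sides, its norm is $O_\prec(\eta+\tau^{-1}\sqrt{\ell/L})=O_\prec(\eta)$.

**Step 3: The upper block.** This block is

$$
PH+\sigma^2P+P\Delta P-P\Delta(2K-KHK)\Delta P+B^T(\sigma^2+\Delta)B .
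$$

By (3.7) and (3.4), $P\Delta(2K-KHK)\Delta P=(1+O(\eta^2))\sigma^2P$, up to Frobenius error $O_\prec(\ell\sqrt{\ell r}/\tau)$. The last term has operator norm $O_\prec(\ell^{3/2}/\tau^2)$. Together with Lemma 3.3, this proves (3.8).

**Step 4: The residuals.** The first two claims in (3.9) follow from (3.8), (3.3) and the identity $(H+\kappa\rho)\rho^{1/2}=-\varepsilon\rho^{3/2}$. For the third, expand

$$
\langle N,UU^T\rangle=\tfrac2n\langle N,\Delta\rangle-2\operatorname{tr}(\rho\,PNK\Delta P)+\langle N,B\rho B^T\rangle .
$$

By (3.7) and (3.2), the first two terms cancel up to $O_\prec\big(s(N)\sqrt\ell\,(\eta^2+\sqrt{\nu\ell}/\tau)\big)$. By (3.1), the last term is $O_\prec(s(N)\sqrt\nu\,\ell/\tau^2)$. ∎

### Proof of Proposition 3.5

**(a).** We have $Z\succeq0$, $\operatorname{tr}Z\le2$ and $PZP=PXP$. Feasibility gives $\langle W,X\rangle=\lambda+\sigma^2-\langle T,X\rangle$. Expand $\|X\|_F^2$ around $\rho$, and use (3.8) together with $H+\theta\rho=H_+$. The result is

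$$
f_\varepsilon(X)=v-\ell e-\tfrac\varepsilon2\|X-\rho\|_F^2+O_\prec(\eta\ell(1+e+y)). \tag{4.4}
$$

If $m\le n^{1/3}$, then $r=1$ and $y\le3$, and the first claim follows. It remains to prove $y\prec\eta+\sqrt e$ under (M).

Put $Y=Z-\rho$, so that $\Gamma Y\Gamma^T=X-UU^T$. For $N\in\mathcal L$ with $\|N\|_\kappa\le1$,

$$
\langle N,Y\rangle=-\langle N,UU^T\rangle-\langle N,BYB^T\rangle+2\operatorname{tr}(NBY\Pi)+2\operatorname{tr}(PNBY).
$$

The first term is $O_\prec(\eta\sqrt\ell)$ by (3.9). We also have

$$
\|Y\|_1\le3,\qquad\sqrt\kappa\|Y\|_F\le\sqrt\ell\,y,\qquad\|Y\Pi\|_1=\|Z\Pi\|_1\le C\sqrt{\ell e/L}.
$$

So (3.1) bounds the next two terms by $O_\prec(\eta\sqrt\ell(1+\sqrt e+y))$. By (3.7),

$$
\operatorname{tr}(PNBY)\prec\sqrt\ell\,|\operatorname{tr}PY|+\ell y/\tau .
$$

Finally, $|\operatorname{tr}PY|=\operatorname{tr}\Pi X\le1$, and hence

$$
|\operatorname{tr}PY|\le(\operatorname{tr}\Pi X)^{1/2}=\|(\Pi-B)Z^{1/2}\|_F\prec\sqrt e+\eta.
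$$

Altogether, $\|Y\|_{\mathcal L}\prec\sqrt\ell(\eta+\sqrt e+\eta y)$.

By (3.3),

$$
\|JY\|_1\le\|JZ^{1/2}\|_F\|Z^{1/2}\|_F+\|J\rho\|_1\prec\sqrt\ell(\eta+\sqrt e).
$$

Lemma 3.1(c) and $\kappa\asymp\ell r$ now give $y\prec\eta+\sqrt e+\eta y$. Absorb the last term and substitute in (4.4).

**(b).** Let $X'\succeq0$ have unit trace. Pairing the first relation in (3.10) with $X'$ gives

$$
\mathrm{val}_\varepsilon\ge\langle W-\Delta^\star,X'\rangle-\tfrac\varepsilon2\|X'\|_F^2. \tag{4.5}
$$

Put $E=\Delta^\star-\Delta$. Obtain $E'$ from $E$ by setting to zero its eigenvalues of modulus greater than $2\|E\|_\kappa$. The Frobenius distance from $E$ to the operator-norm ball of radius $\|E\|_\kappa$ is at most $\sqrt\kappa\|E\|_\kappa$. Hence $\|E-E'\|_F\le2\sqrt\kappa\|E\|_\kappa$. By (3.5), (3.2) and the bound on $\|B\|$,

$$
\|E'U\|_F=s\,(1+O_\prec(\sqrt{\nu\ell}/\tau)).
$$

Let $t=c_1\min(1,\sqrt\ell/s)$, where $c_1>0$ is a small constant, and put $V=(I-tE')U$. Then $\|tE'\|\le2\sqrt{\nu\ell}$. Using (3.9) and $\|T\|\le C$, we find

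$$
\langle T,VV^T\rangle\le-\varepsilon\|\rho\|_F^2+Ct^2s^2+O_\prec(\eta\ell),
$$

$$
\langle E,VV^T\rangle=\langle E-2tE'^2+t^2E'^3,UU^T\rangle\le-ts^2+O_\prec(\eta s\sqrt\ell).
$$

Here $ts^2=c_1\min(s^2,s\sqrt\ell)$ and $s\sqrt\ell\le\ell+\min(s^2,s\sqrt\ell)$.

We have $V=M\rho^{1/2}$ with $\|M-I\|\prec\eta$. So $\|V\|_F^2=1+O_\prec(\eta)$, and the matrix $X'=VV^T/\|V\|_F^2$ satisfies $\varepsilon\|X'\|_F^2=\varepsilon\|\rho\|_F^2+O_\prec(\eta\ell)$. Insert $X'$ in (4.5), and use $W-\Delta^\star=\lambda+\sigma^2-T-E$ and Lemma 3.3. ∎

### Proof of Theorem 2.1

Write $X=X_\varepsilon$ and $E=\Delta^\star-\Delta$. The two parts of Proposition 3.5 together give

$$
\mathrm{val}_\varepsilon-v\prec\eta\ell,\qquad e\prec\eta,\qquad\varepsilon\|X-\rho\|_F^2\prec\eta\ell,\qquad s(E)^2\prec\eta\ell. \tag{4.6}
$$

**Solution and lower bound on the rank.** Under (M) we have $y\prec\sqrt\eta$. Since $\|X-Z\|_F\le3\|B\|\|Z\|_F$,

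$$
\|X-\rho\|_F\prec\sqrt{\eta/r}. \tag{4.7}
$$

The matrix $\rho$ has at least $\mathcal N(\lambda+\delta\ell)$ eigenvalues of size at least $c\delta/r$. By the Eckart–Young theorem and (4.7), the rank of $X$ falls short of this number by at most $O_\prec(\eta r/\delta^2)=O_\prec(\delta^2r)$.

**Upper bound on the rank.** Write $T^\star=T+\beta I+E$. By (3.10) and (4.6),

$$
\beta=\tfrac\varepsilon2(\|\rho\|_F^2-\|X\|_F^2)+O_\prec(\eta\ell)\prec\sqrt\eta\,\ell .
$$

Apply Lemma 3.1(a) to $E$ with $R=D^{-1}$. Proposition 3.4 gives $\|D^{1/2}\Gamma D^{-1/2}\|\prec1$. Together with (3.8), these bounds yield

$$
\Gamma^TT^\star\Gamma=H+\kappa\rho+D^{1/2}(M_1+M_2)D^{1/2},\qquad\|M_1\|\prec\delta^2,\qquad\|M_2\|_F\prec\delta^2\sqrt r .
$$

On the span of the $u_j$ with $\lambda_j\le\lambda-\delta\ell$, we have $H\succeq\frac\delta2D$. The matrix $M_2$ has $O_\prec(\delta^2r)$ eigenvalues below $-\delta/4$. So $T^\star$ is positive definite on a subspace of codimension at most $\mathcal N(\lambda-\delta\ell)+\delta r$. By (3.10), it is negative semidefinite on the range of $X$. These two subspaces intersect only at zero, which proves the bound. ∎

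### Proof of Corollary 2.2

More generally, let $m/n^{1/3}\to\alpha<\infty$ and $\varepsilon=tn^{-2/3}$. Then $r=O(1)$ and $\ell\asymp n^{-2/3}$. By the definition of $\lambda$,

$$
\operatorname{rank}\rho\le j\iff\sum_{i\le j}(\lambda_i-\lambda_{j+1})\ge\theta .
$$

By (T6), the rescaled sums have atomless limits, and these limits tend to infinity with $j$. So, with probability tending to one, no $\lambda_j$ with $j\ge2$ lies within $\delta\ell$ of $\lambda$. Since $\delta r<1$, Theorem 2.1 gives, with probability tending to one,

$$
\operatorname{rank}X_\varepsilon\le\operatorname{rank}\rho,\qquad\text{with equality if }\alpha>0. \tag{4.8}
$$

Take $t=0$. ∎

### Proof of Corollary 2.3

Put $w=(15\pi\theta/4n)^{2/5}$. By (T6), the empirical measure of the points $(2-\lambda_j)/w$, divided by $nw^{3/2}$, converges in probability to $\pi^{-1}\sqrt{x_+}\,dx$ on each half-line $(-\infty,C]$. We have

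$$
\int_0^1(1-x)\sqrt x\,dx=\tfrac4{15},\qquad\int_0^1(1-x)^2\sqrt x\,dx=\tfrac{16}{105}.
$$

It follows that $2-\lambda\sim w$, that $\frac\theta2\|\rho\|_F^2\sim\frac27w$, and that $\mathcal N(\lambda\pm\delta\ell)\sim\frac{2n}{3\pi}w^{3/2}=\frac{5\theta}{2w}$. Theorem 2.1 now gives the rank and the value.

With $u=(1+t)^{2/5}$, it also shows that the squared relative distance converges to

$$
\frac{105}{16}\int_0^\infty\big[u^{-5/2}(u-x)_+-(1-x)_+\big]^2\sqrt x\,dx=1-\tfrac52u^{-3/2}+\tfrac32u^{-5/2}.\qquad∎
$$

### Proof of Proposition 3.6

Suppose that $X=X_0$ also solves $(\mathrm{SDP}_{\varepsilon'})$ for some $\varepsilon'>0$. Subtracting the two complementarity relations (3.10) gives $(N+\zeta I)X=X^2$ for some $N\in\mathcal L$ and $\zeta\in\mathbb R$. Taking traces gives $\zeta=\|X\|_F^2\prec1/r$.

Let $h(x)=\min\{x,(2\|\rho\|-x)_+\}$ for $x\ge0$. Then $h(\rho)=\rho$ and

$$
Nh(X)=Y,\qquad\text{where }Y=(X-\zeta)h(X),\qquad\|Y\|_F\prec r^{-3/2}.
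$$

A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Also, $\langle J^2,X\rangle\prec\ell$ by (3.3) and (4.6), and $h(X)^2\preceq\|\rho\|X$. By (4.7), the matrix $V=h(X)-\rho$ therefore satisfies

$$
\|V\|_F\prec\sqrt{\eta/r},\qquad\|JV\|_F+\sqrt\kappa\|V\|\prec\sqrt{\ell/r}.
$$

By (3.6), $\|NV\|_F\prec s(N)\sqrt{\eta/r}$. By (3.5), $\|N\rho\|_F=(1+o(1))s(N)\|\rho\|_F$. Since $N\rho+NV=Y$, we conclude that $s(N)\prec1/r$.

Next, $|(x-\zeta)h(x)|\prec x/r$, so $\|JY\|_1\prec\|JX^{1/2}\|_F/r\prec\sqrt\ell/r$. Lemma 3.1(b) and (3.2) give

$$
\|Y\|_F^2\le\|\rho\|\operatorname{tr}\big((X-\zeta)^2h(X)\big)=\|\rho\|\langle N,Y\rangle\prec\sqrt{\nu\ell}\,r^{-3}.
$$

The function $(x-\zeta)h(x)$ is $O_\prec(1/r)$-Lipschitz. By (4.7), $\|\rho^2-\zeta\rho\|_F\prec\sqrt\eta\,r^{-3/2}=\delta^2r^{-3/2}$. ∎

### Proof of Theorem 1.1

By passing to subsequences, assume $m/n^{1/3}\to\alpha\in[0,\infty]$. Put $g=\lambda_1-\lambda_2$. Each implication below holds outside an event of probability $o(1)$.

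**The case $\alpha=\infty$.** Here $g<\kappa$, and the rank diverges by Corollary 2.3. The limiting eigenvalue profile in the proof of that corollary is not constant on its support. Hence

$$
r^3\min_\zeta\|\rho^2-\zeta\rho\|_F^2=r^3\big(\operatorname{tr}\rho^4-(\operatorname{tr}\rho^3)^2/\operatorname{tr}\rho^2\big)
$$

has a positive limit. Proposition 3.6 gives $\bar\varepsilon=0$.

**The case $\alpha<\infty$.** The event $g\le\kappa$ has vanishing probability unless $\alpha>0$. On this event, (T6) shows that the two largest eigenvalues of $\rho$, taken at $\theta=\kappa$, are positive and distinct in the limit. So $\operatorname{rank}X_0\ge2$ by (4.8), and $\bar\varepsilon=0$ by Proposition 3.6.

If $g>\kappa$, then $X_0$ has rank one by (4.8). Fix $t>0$, and put $\varepsilon=tn^{-2/3}$ and $\theta=\kappa+\varepsilon$.

- If $g>\theta$, then $X_\varepsilon$ has rank one by (4.8). It therefore maximizes both $f_\varepsilon$ and $\|X\|_F^2$ on $Q$, so it maximizes $f_0$. Hence $\bar\varepsilon\ge\varepsilon$.
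- If $\kappa<g<\theta$, then Theorem 2.1 at weight zero gives $f_\varepsilon(X_0)=\lambda_1-\theta/2+o(\ell)$. Mixing the first two eigenvectors gives $v\ge\lambda_1-\theta/2+(\theta-g)^2/(4\theta)$. Theorem 2.1 at weight $\varepsilon$ then shows $X_\varepsilon\ne X_0$. Hence $\bar\varepsilon\le\varepsilon$.

Apply these two statements on increasingly fine and long finite grids of values of $t$. Since $n^{2/3}g$ has an atomless limit, all claims follow. ∎

## 5. Discussion

In classes (I) and (II), the constraints affect the threshold, the value and the rank, to leading order, only through the number $m/n$. Exact regularization survives while this implicit weight and the explicit weight together stay below the top spectral gap. The rank-one points play the role of the inscribed vertices in [8], since they are the points of $Q$ on the unit Frobenius sphere.

The exponent $4/7$ in (I) comes from the requirement that $\nu\ell$ be small, which keeps the optimal multiplier small in operator norm. We expect Theorem 2.1 to hold for all isotropic systems with $m\le n^{2-c_0}$, but have not proved this.

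The proof for fixed constraints also relies on the rotation invariance of the cost. It remains open whether Theorem 1.1 holds for general Wigner matrices.

## Appendix A. Auxiliary lemma

The following standard results are used above. Here $G$ denotes a matrix, and $\gamma$ a vector, with independent standard Gaussian entries.

- **(T1) Concentration on $SO(n)$** [15]. A function that is $\Lambda$-Lipschitz in the Frobenius norm deviates from its mean or median by more than $t$ with probability at most $2e^{-cnt^2/\Lambda^2}$. Also $\operatorname{Var}f\le(C/n)\mathbb E\|\nabla f\|^2$.
- **(T2) Gaussian matrices** [12, 20]. For $d_1\times d_2$ matrices $M_i$,
$$\mathbb E\Big\|\sum_i\gamma_iM_i\Big\|^2\le C\log(d_1+d_2)\max\Big\{\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big\}.$$
Chevet's inequality states that $\mathbb E\|MGM'\|\le\|M\|_F\|M'\|+\|M\|\|M'\|_F$.
- **(T3) Dual Sudakov inequality** [12]. For any norm $\phi$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\phi(\gamma))^2/t^2)$ balls of $\phi$-radius $t$.
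- **(T4) Matrix deviation** [10, 13]. If $G$ has $m$ rows and $S=-S$ is bounded, then $\mathbb E\sup_{x\in S}\big|\|Gx\|-\sqrt m\|x\|\big|\le C\,\mathbb E\sup_{x\in S}\langle\gamma,x\rangle$.
- **(T5) Rigidity** [6]. The eigenvalues of $W$ lie within $O_\prec(n^{-2/3})$ of the corresponding quantiles of the semicircle law on $[-2,2]$.
- **(T6) The spectral edge** [6, 16, 18, 22]. For each $j$, the vector $(n^{2/3}(\lambda_i-2))_{i\le j}$ converges in law to $(\chi_i)_{i\le j}$, which has a density. Moreover $\chi_j\to-\infty$. If $x\to0$ and $n^{2/3}x\to\infty$, then $\mathcal N(2-x)\sim\frac{2n}{3\pi}x^{3/2}$ in probability.

Traceless symmetric matrices form an irreducible representation of $SO(n)$, of dimension $n_*=n(n+1)/2-1$. For such matrices, and $O$ Haar distributed, Schur orthogonality gives

$$
\mathbb E\,\langle A,OZO^T\rangle\langle A,OYO^T\rangle=\|A\|_F^2\langle Z,Y\rangle/n_* . \tag{A.1}
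$$

The next lemma is a quadratic version of the Haar–Gaussian comparison in [23].

**Lemma A.1 (Random conjugation).** *Let $Z$ be traceless and symmetric, and let $G,G'$ be independent standard Gaussian $n\times n$ matrices.*

*(a) For every seminorm $\phi$ and $q\in\{1,2\}$,*

$$
\mathbb E\,\phi(OZO^T)^q\le(C/n)^q\,\mathbb E\,\phi(GZG'^T+G'ZG^T)^q .
$$

*(b) For every fixed matrix $M$,*

$$
\mathbb E\|M^TOZO^TM\|\le\frac Cn\big(\|Z\|_F\|M\|\|M\|_F+\|Z\|\|M\|_F^2\big).
$$

*(c) In case (I), $\ \mathbb E\|\operatorname{proj}_{\mathcal L}(OZO^T)\|^2\le C\kappa\|Z\|_F^2\log^2n/n^2$.*

*Proof.* (a) The law of $OZO^T$ is the same on $O(n)$ and on $SO(n)$. Write $G=O\Sigma$, where $\Sigma=(G^TG)^{1/2}$ is independent of $O$. The self-adjoint map $Z\mapsto\mathbb E\,\Sigma Z\Sigma$ commutes with conjugation, so it acts on traceless matrices as a scalar $b_n$. Computing its trace, and using $\operatorname{tr}\Sigma\ge\|G\|_F^2/\|G\|$, gives

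$$
n_*b_n=\mathbb E\Big[\tfrac12(\operatorname{tr}\Sigma)^2+\big(\tfrac12-\tfrac1n\big)\operatorname{tr}\Sigma^2\Big]\ge cn^3.
$$

Thus $\mathbb E[GZG^T-G'ZG'^T\mid O]=b_nOZO^T$ with $b_n\ge cn$. Apply Jensen's inequality, and replace $(G,G')$ by $(G+G',G-G')/\sqrt2$.

(b) Apply (a), and then Chevet's inequality first in $G$ and then in $G'$.

(c) Take $Z=\operatorname{diag}(z_j)$. By (a), it suffices to bound $\sum_i\langle A_iG'Z,G\rangle A_i$. Given $G'$, the coefficients form a Gaussian vector with covariance at most $\beta^2I$, where

$$
\beta^2=\sum_jz_j^2\,\big\|[A_1g_j'\ \cdots\ A_mg_j']\big\|^2
$$

and the $g_j'$ are the columns of $G'$. By convexity and (T2), the conditional second moment of the norm is at most $C\beta^2\kappa\log n$.

Each bracketed matrix is a Gaussian series whose two variance matrices are $\sum_iA_i^2$ and $I_m$. A second application of (T2) gives $\mathbb E\beta^2\le C\|Z\|_F^2\log n$. ∎
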